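\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bmix}{\beta_{\mathrm{mix}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\scheme}{\mathcal{S}}
\newcommand{\IC}{\mathrm{IC}^{*}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\arc}{\mathcal{J}}
\newcommand{\hm}{\mathfrak{h}}
\newcommand{\sch}{\mathfrak{s}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\half}{\lvert\nabla\rvert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

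\title{The Additive Memory of Moving Averages:\\
A Sum-of-Spans Law for the Embargo\\ in Time-Series Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Purged cross-validation relies on an embargo that outlasts the memory of the data, and that memory is usually read off the slowest feature. We show that the memories of the features add up. Let the features be exponential moving averages of Gaussian white-noise returns, with spans $s_1,\dots,s_d$, and let the label be the return over the next $H$ periods. Let $\kappa(\delta)$ be the largest information coefficient that any algorithm can attain at a test point whose nearest future training point is $\delta$ steps away. Put $S=\sum_js_j$ and $V=\sum_j(s_j^3-s_j)$. We prove bounds, valid for every set of spans, which give
\[
\kappa(\delta)\to1\ \text{ for }\delta\le(1-\eps)S,
\qquad
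\kappa(\delta)\to0\ \text{ for }\delta\ge(1+\eps)S
\]
whenever $H+\sqrt{V/H}=o(S)$. The $\beta$-mixing coefficient has the same cutoff. We also find the shape of the transition when no span dominates: at $\delta=S-y\sqrt{V/H}$ with $y>0$, $\kappa^2$ tends to $1-e^{-y^2}$ for one-period labels and to $1-J_0(2y)^2-J_1(2y)^2$ for long ones. Hence no embargo computed from the horizon and the longest half-life is safe for all feature sets, and full test coverage without leakage costs $(1+o(1))S$ training samples. For the four features in the experiment of \citet{li2026}, at the widest margin recommended there, a linear rule has an information coefficient of $0.44$ on pure noise. The slowest feature alone allows $0.09$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{The problem}

\citet{li2026} proves that a validation scheme which trains on most of a time series and tests on most of it must train on the future of some test points. The resulting bias is bounded by a multiple of the mixing coefficient $\bmix(\delta)$, where the \emph{margin} $\delta$ is the distance from the test point to the next training point. The paper illustrates this with white-noise returns, forward-return labels and four exponential moving averages (EMAs) as features. It recommends margins of $H+c\tau$, where $H$ is the label horizon, $\tau$ is the autocorrelation half-life and $c$ is two or three.

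The mixing coefficient of that example is never computed, and the recommendation does not involve the number of features. Yet every feature in the first training row after the embargo supplies one linear equation in the returns that were withheld. This raises the question of the present paper: \emph{how long must the embargo be for a given set of features?}

Two answers suggest themselves. Each feature forgets at its own rate, which suggests a few times the longest half-life. Recovering $\delta$ withheld returns takes $\delta$ equations, which suggests that $d$ features are harmless once $\delta\gg d$. Both are wrong. An EMA with half-life $\tau$ has a \emph{span} of about $2.9\tau$, and the answer is the sum of the spans. For $d$ features of comparable half-life this is of order $d\tau$, the product of the two guesses.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{The sum-of-spans law} (Section~\ref{sec:main}). We compute the worst-case spurious skill of every purged scheme exactly. We then locate its collapse, and that of $\bmix$, at the sum of the spans. The bounds have absolute constants and need no assumption on the spans (Theorem~\ref{thm:main}).
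\item \textbf{The shape of the transition} (Section~\ref{sec:profile}). On the scale $\sqrt{V/H}$ the spurious skill follows an explicit Laguerre curve, which depends on the features only through $S$ and $V$ (Theorem~\ref{thm:profile}).
\item \textbf{The cost in training data} (Section~\ref{sec:schemes}). The feature set enters Li's inequality through the single number $S/T$, and this is sharp (Corollary~\ref{cor:trinity}).
\end{enumerate}
Section~\ref{sec:practice} gives recommendations and Section~\ref{sec:related} discusses earlier work. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Formal framework}\label{sec:framework}

\subsection{Data and features}

The returns $(r_t)_{t\in\mathbb Z}$ are independent standard Gaussians. The label is $Y_t=r_{t+1}+\dots+r_{t+H}$ with $H\ge1$. It is independent of the past, so any measured skill is spurious.

\begin{definition}[Bank and spans]
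A \emph{bank} is a set of distinct decay factors $\lambda_1,\dots,\lambda_d\in(0,1)$. With $\blam^k=(\lambda_1^k,\dots,\lambda_d^k)^\top$, its feature vector is $X_t=\sum_{k\ge0}\blam^kr_{t-k}$. The \emph{spans} and their summaries are
\[
s_j=\frac{1+\lambda_j}{1-\lambda_j},\qquad s_*=\max_js_j,\qquad S=\sum_js_j,\qquad V=\sum_j(s_j^3-s_j).
\]
The \emph{window} is $\ell=H+\sqrt{V/H}$.
\end{definition}

The span is the usual one: an ``$s$-day EMA'' has smoothing constant $2/(s+1)$. A feature with half-life $\tau$ has span $\coth(\ln2/(2\tau))\approx2.9\tau$. Rescaling the features, or recombining them invertibly, changes none of the quantities in Theorems~\ref{thm:main} and~\ref{thm:profile}.

Write $W_t=(X_t,Y_t)$. Let $\bmix(\delta)$ be the total variation distance between the joint law of $(W_{\le0},W_{\ge\delta})$ and the product of its marginals, and let $I(\delta)$ be their mutual information. We also need
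\[
G_n=\sum_{k=0}^{n-1}\blam^k(\blam^k)^\top=\Bigl(\frac{1-(\lambda_i\lambda_j)^n}{1-\lambda_i\lambda_j}\Bigr)_{i,j},
\qquad F(n)=\frac{\det G_n}{\det G_\infty}.
\]

\subsection{Schemes and spurious skill}

We use the notation of \citet{li2026}. A scheme $\scheme$ on $\{1,\dots,T\}$ has folds $i$, each with a training set $R_i$ and a disjoint test set $E_i$. Test points carry weights $w_{i,t}\ge0$ that sum to one. The sufficiency is $\alpha=\min_i|R_i|/T$ and the coverage is $\beta=|\bigcup_iE_i|/T$. The margin of $t\in E_i$ is $\delta_i(t)=\min\{s-t:s\in R_i,\ s>t\}$, which is $+\infty$ if there is no such $s$. A scheme is \emph{purged} if $|s-t|\ge H$ for all $s\in R_i$ and $t\in E_i$. Then no training label overlaps a test label.

\begin{definition}[Worst-case information coefficient]
An algorithm receives the time-stamped rows $(s,W_s)_{s\in R_i}$ and the query $(t,X_t)$. It returns a square-integrable forecast $\hat Y_{i,t}$. We set
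\[
\IC(\scheme)=\sup_{\text{algorithms}}\ \frac{\sum_{i,t}w_{i,t}\,\E[\hat Y_{i,t}Y_t]}{\bigl(H\sum_{i,t}w_{i,t}\,\E[\hat Y_{i,t}^2]\bigr)^{1/2}},\qquad\text{with }0/0=0 .
\]
\end{definition}

\begin{definition}[Leak at margin $\delta$]
For $\delta\ge H$ let $Z=X_{t+\delta}-\operatorname{diag}(\blam^\delta)X_t$. The \emph{leak} $\kappa(\delta)$ is the multiple correlation of $Y_t$ with $Z$, and $\kappa(+\infty)=0$. For $\delta\ge d$ this reads
\begin{equation}\label{eq:kappa}
\kappa(\delta)^2=\frac1H\,c^\top G_\delta^{-1}c,\qquad c=\sum_{k=\delta-H}^{\delta-1}\blam^k .
\end{equation}
The \emph{embargo} is $h=\delta-H$.
\end{definition}

\section{The main theorem and its consequences}\label{sec:main}

\begin{theorem}[The sum-of-spans law]\label{thm:main}
The following hold for every bank, every $H\ge1$ and every integer $h\ge0$, with $\delta=H+h$.
\begin{enumerate}
\item[(a)] (\emph{Exact price.}) The function $\kappa$ is non-increasing, and every purged scheme has
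\[
\IC(\scheme)^2=\sum_{i,t}w_{i,t}\,\kappa\bigl(\delta_i(t)\bigr)^2 .
\]
The supremum is attained by a linear function of $X_t$ and $X_{t+\delta_i(t)}$. Moreover $I(\delta)=-\frac12\log F(h)$.
\item[(b)] (\emph{Beyond the sum.}) If $h\ge S$, then
\[
\max\{\kappa(\delta),\ \bmix(\delta)\}\ \le\ \exp\Bigl(-\frac43\,\frac{(h-S)^{3/2}}{\sqrt{V+s_*^2(h-S)}}\Bigr).
\]
\item[(c)] (\emph{Short of the sum.}) If $\delta<S$, then $\kappa(\delta)^2\ge1-300\sqrt{\ell/(S-\delta)}$. If $h<S$, then
\[
\bmix(\delta)\ \ge\ 1-2\exp\Bigl(-\frac{(S-h)^3}{64\,V}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part (a) confirms Li's thesis in exact form for this model: the margins determine the harm, and the amount of future training data plays no role. Parts (b) and (c) say on what scale margins have to be measured. The constants in (c) have not been optimized. From here on, limits are taken along arbitrary sequences of banks, horizons and margins.

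\begin{corollary}[Cutoff]\label{cor:cutoff}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] If $s_*=o(S)$, then $\bmix(H+h)\to1$ for $h\le(1-\eps)S$ and $\bmix(H+h)\to0$ for $h\ge(1+\eps)S$.
\item[(ii)] If $\ell=o(S)$, then $\kappa(\delta)\to1$ for $H\le\delta\le(1-\eps)S$ and $\kappa(\delta)\to0$ for $\delta\ge(1+\eps)S$.
\end{enumerate}
\end{corollary}

For (i), apply Theorem~\ref{thm:main} with $V\le s_*^2S$. For (ii), note that $\ell\ge\max\{H,V^{1/3}\}$ and $s_*\le1+V^{1/3}$, so $H$, $V^{1/3}$ and $s_*$ are all $o(S)$.

As an example, fix $H$ and $\tau$ and take $d\to\infty$ half-lives in $[\tau/2,\tau]$. Then $S\asymp d$ and $\ell\asymp\sqrt d$. Every feature has autocorrelation at most $2^{-k/\tau}$ at lag $k$. Still, the label can be recovered almost perfectly across an embargo of $d$ half-lives.

\begin{remark}[What the lower bound uses]
The optimal forecast in (a) is linear. The lower bound on $\kappa$ therefore holds for all uncorrelated returns with mean zero and constant variance, including stationary GARCH returns. It also survives the addition of arbitrary further features.
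\end{remark}

\section{The shape of the transition and the role of precision}\label{sec:profile}

\subsection{The profile}

Let $L_k$ be the Laguerre polynomials and $J_0,J_1$ the Bessel functions.

\begin{theorem}[Profile of the leak]\label{thm:profile}
Suppose that $H^3=o(V)$, that $s_*^4=o(HV)$, and that $(S-\delta)\sqrt{H/V}\to y\in\mathbb R$. Put $y_+=\max\{y,0\}$ and $\psi=y_+^2/H$. Then
\[
\kappa(\delta)^2\ =\ 1-\frac{e^{-\psi}}{H}\sum_{k=0}^{H-1}L_k(\psi)^2+o(1).
\]
In particular,
\[
\kappa(\delta)^2\ \longrightarrow\
\begin{cases}
1-e^{-y_+^2}&\text{if }H=1,\\[2pt]
1-J_0(2y_+)^2-J_1(2y_+)^2&\text{if }H\to\infty .
\end{cases}
\]
\end{theorem}

The hypotheses hold in the example above. They also hold whenever $d\to\infty$ and all half-lives are of the order of $H$. Under them $\ell\sim\sqrt{V/H}$, so $\ell$ is the true width of the transition. The limit is positive exactly when $y>0$, which identifies $S$ as the end of the leak to within $o(\ell)$.

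\begin{remark}[Two widths]
By Theorem~\ref{thm:main}, $\bmix$ falls over a range of order at most $V^{1/3}+s_*$, which is narrower than $\ell$ here. For $V^{1/3}\ll S-\delta\ll\ell$ we have $\bmix(\delta)\to1$ and $\kappa(\delta)\to0$. In that range past and future are strongly dependent, but the dependence does not help to forecast the label.
\end{remark}

\subsection{Finite precision}

The optimal forecast exploits cancellation between strongly correlated features. Noise in the features limits this.

\begin{proposition}[Noisy features]\label{prop:noise}
Scale each feature to unit variance and add independent $\mathcal N(0,\sigma^2)$ noise to every recorded value. If $\tau$ is the longest half-life, then in a purged scheme the correlation of any forecast with $Y_t$ at margin $H+h$ is at most $\sqrt{dH}\,2^{-h/\tau}/\sigma$.
\end{proposition}

To see this, reveal all returns except $\mathbf r=(r_{t+1},\dots,r_{t+H})$. The remaining information on $\mathbf r$ is $M\mathbf r$ plus noise. The entries of $M$ are $(1-\lambda_j^2)^{1/2}\lambda_j^{s-t-k}$, with $s\ge t+H+h$ and $1\le k\le H$, and their squares sum to at most $dH\,2^{-2h/\tau}$. The largest canonical correlation is at most $\|M\|/\sigma$.

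The sum-of-spans law thus concerns features recorded accurately. With $p$ significant bits in this noise model, an embargo of $p+O(\log(dH))$ half-lives is also enough. This second bound is the better one for very large banks.

\section{The standard schemes and a numerical illustration}\label{sec:schemes}

\subsection{The trinity with features}

\begin{corollary}[The price of a bank]\label{cor:trinity}
Suppose that $\ell=o(S)$.
\begin{enumerate}
\item[(i)] A purged scheme whose leak is at most $1/2$ at every test point satisfies
\[
\alpha+\min\bigl\{\beta,\ (1-o(1))\,S/T\bigr\}\le1 .
\]
\item[(ii)] There are purged schemes with $\beta=1$ and $\alpha\ge1-(1+o(1))S/T$ whose leak tends to zero uniformly over test points.
\item[(iii)] Consider $k$-fold with equally weighted test points, contiguous blocks of length $b$, and $g$ rows deleted on each side of the test block. If $H\le g<b$ and $S=O(b)$, then
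\[
\IC(\scheme)^2=\frac{k-1}{k}\min\Bigl\{1,\frac{(S-g)_+}{b}\Bigr\}+o(1).
\]
\end{enumerate}
\end{corollary}

All three parts follow from Corollary~\ref{cor:cutoff}(ii). In (i), every margin is at least $(1-o(1))S$, and Theorem~1(c) of \citet{li2026} states that $\alpha+\min\{\beta,\delta/T\}\le1$ for the smallest margin $\delta$. For (ii), give each $t$ its own fold and remove the interval $(t-H,t+(1+\eps)S)$ from training, letting $\eps\to0$ slowly. In (iii), each block except the last has margins $g+1,\dots,g+b$, and Theorem~\ref{thm:main}(a) applies.

\subsection{A numerical illustration}

The experiment of \citet{li2026} has $H=20$ and half-lives $5$, $10$, $20$ and $40$, so $S\approx216$. Two to three times the longest half-life gives embargoes of $80$ to $120$. Four features are too few for a sharp cutoff, so we evaluate the exact formula~\eqref{eq:kappa}.

\begin{center}
\small
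\begin{tabular}{lccccc}
\toprule
Embargo $h$ & 80 & 120 & 160 & 200 & 240\\
\midrule
$\kappa$, slowest feature alone & 0.179 & 0.088 & 0.044 & 0.022 & 0.011\\
$\kappa$, all four features & 0.713 & 0.436 & 0.245 & 0.131 & 0.068\\
\bottomrule
\end{tabular}
\end{center}

Adding three \emph{faster} features multiplies the leak by four to six. The effect is easy to verify at $h=120$. Index the coordinates of $Z$ by half-life and take
\[
\hat Y=2Z_{40}-6Z_{20}+7Z_{10}-3Z_5 .
\]
This forecast has variance $2.501$ and covariance $2.905$ with $Y_t$, hence correlation $0.41$. Feature noise of size $\sigma=0.01$ lowers this only to $0.40$. For comparison, Li rejects shuffled 5-fold for reporting $0.32$.

These are worst cases at a single test point, attained by a rule that looks at the first row after the embargo. Li's nearest-neighbour learner does not find this leak, and long test blocks dilute it. Li's mixing bound is not contradicted. What fails is the step from half-lives to $\bmix$.

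\section{Practical guidance}\label{sec:practice}

\begin{enumerate}
\item \textbf{Add the spans.} Recompute the embargo whenever a moving average is added, even a fast one. For a small bank, evaluate \eqref{eq:kappa} directly.
\item \textbf{For a guarantee, add a safety term.} In the model of Section~\ref{sec:framework}, Theorem~\ref{thm:main}(b) gives $\kappa\le\eps$ and $\bmix\le\eps$ as soon as $h\ge S+V^{1/3}u^{2/3}+s_*u$, where $u=\frac34\log(1/\eps)$.
\item \textbf{Compare $S$ with the block length.} If they are comparable, a short embargo gives $k$-fold no worst-case protection. Use walk-forward or a smaller bank.
\end{enumerate}

\section{Related work}\label{sec:related}

\paragraph{Gaps and embargoes.} Deleting rows around the test set goes back to \citet{burman1994} and \citet{racine2000}, and the embargo to \citet{lopez2018}. Besides the rule $H+c\tau$ of \citet{li2026}, \citet{li2026b} derives an embargo proportional to the relaxation time, up to a logarithm, for reversible chains. The feature process of a bank with $d\ge2$ is not reversible. \citet{ni2026} analyse a related feedback, in which evaluated outcomes enter later forecasts. Geometric mixing of linear recursions is classical \citep{mokkadem1988}, as is the study of canonical correlations between past and future \citep{jewell1983}. A geometric rate describes the eventual decay but not when it starts. To our knowledge, neither the threshold for the leak in Theorem~\ref{thm:main} nor its profile in Theorem~\ref{thm:profile} has appeared before.

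\paragraph{Memory of linear filters.} \citet{francois2025} prove that a $d$-dimensional linear recursion driven by white noise recalls the input at lag $K$ with squared error at least $1-d/(K+1)$. In validation the earlier state $X_t$ is known as well. This changes the answer: recall can be nearly perfect at lags far above $d$. The number $S$ is the zero-frequency delay of the all-pass filter with poles $\lambda_j$, and the addition of delays along a cascade is an old principle \citep{elmore1948}. Sums of reciprocal exponents play a similar part in inequalities for M\"untz polynomials \citep{borwein1995}.

\paragraph{Tools.} Up to a shift, $F$ is the distribution function of the first row of a Schur measure \citep{okounkov2001}, equivalently of a last-passage time \citep{johansson2000}. The analogues of $S$ and $V^{1/3}$ appear as centring and scale in \citet{johansson2007}, who proves Airy limits for power-law parameters. The proof of Theorem~\ref{thm:main}(b) adapts an identity of \citet{rains2000}, which \citet{emrah2020} used for tail bounds. The cubic law in Lemma~\ref{lem:cubic} is known for equal parameters \citep{baik2001}. We need it for unequal ones and give a direct proof. The use of Green functions of a slit plane in Lemma~\ref{lem:slit} follows the theory of extremal polynomials \citep{widom1969}. A limit law for $F$ does not give the profile of $\kappa$, whose transition takes place where $F\to0$.

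\section{Conclusion}

For moving-average features, the memory that an embargo has to outlast is the sum of the spans. In a large bank, a linear rule recovers the test label almost exactly at shorter margins, and no algorithm can forecast it at longer ones. Each added feature therefore costs about one span of training data in a scheme that covers the sample without leaking.

We treated one return series and positive decay factors. For oscillating filters we expect the role of $S$ in the mixing time to pass to the largest delay of the all-pass filter over all frequencies. We have not proved this.

\appendix

\section{Proofs}\label{app:proofs}

Integrals over circles are taken against $d\omega/2\pi$, the norm $\|\cdot\|$ is that of $L^2$ of the unit circle, and $[z^k]$ extracts a Taylor coefficient. Put $q(z)=\prod_j(1-\lambda_jz)$.

\subsection{Theorem \ref{thm:main}(a) and three reductions}

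Fix a test point $t$ with finite margin $\delta$. We have $Z=\sum_{k<\delta}\blam^{\delta-1-k}r_{t+1+k}$, which gives \eqref{eq:kappa}. Let $\mathcal G_\delta$ be generated by $Z$ and the returns outside $(t,t+\delta]$. Because the scheme is purged, the input of the algorithm is $\mathcal G_\delta$-measurable. The input also determines $Z$. The outside returns are independent of $(Y_t,Z)$. Hence the conditional mean of $Y_t$ given the input is $\E[Y_t\mid\mathcal G_\delta]=\E[Y_t\mid Z]$, with variance $H\kappa(\delta)^2$. For an infinite margin it is zero. Cauchy--Schwarz gives the formula for $\IC$, with equality at the conditional means. Since $\mathcal G_{\delta+1}\subseteq\mathcal G_\delta$, the leak is non-increasing.

\emph{Mixing.} The rows $W_{\le0}$ generate the same $\sigma$-algebra as $r_{\le H}$. The rows $W_{\ge\delta}$ generate the same one as $(X_\delta,r_{>\delta})$. By the Markov property, $\bmix(\delta)$ and $I(\delta)$ are therefore those of the Gaussian pair $(X_H,X_{H+h})$. The conditional covariance of $X_{H+h}$ is $G_h$, so the canonical correlations $\rho_i$ satisfy $\prod_i(1-\rho_i^2)=F(h)$. Thus $I(\delta)=-\frac12\log F(h)$, which completes (a).

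The Hellinger affinity of the joint and product laws is $A=\prod_i(1-\rho_i^2)^{1/4}(1-\rho_i^2/4)^{-1/2}$. Since $(1-\rho^2)^{1/4}\le1-\rho^2/4\le1$, we have $F(h)^{1/4}\le A\le F(h)^{1/8}$. The standard bounds $1-A\le\bmix\le\sqrt{1-A^2}$ give the first two inequalities in
\begin{equation}\label{eq:F}
1-F(h)^{1/8}\le\bmix(\delta)\le\sqrt{1-F(h)},\qquad\kappa(\delta)\le\sqrt{1-F(h)}.
\end{equation}
For the third, Cauchy--Schwarz bounds the squared correlation of $b^\top Z$ with $Y_t$ by $1-b^\top G_hb/b^\top G_\delta b$. The ratio is at least the smallest eigenvalue of $G_\infty^{-1}G_h$. This is at least $F(h)$, because all the eigenvalues lie in $[0,1]$.

\emph{Polynomials.} Let $\M_n$ be the space of real polynomials of degree at most $n$ that are divisible by $q$. The variable $\sum_{k<\delta}P_kr_{t+1+k}$ is uncorrelated with $Z$ exactly when $P(z)=\sum P_kz^k$ lies in $\M_{\delta-1}$. Hence
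\begin{equation}\label{eq:dual}
1-\kappa(\delta)^2=\frac1H\sup\Bigl\{\Bigl([z^{H-1}]\frac{P(z)}{1-z}\Bigr)^2:\ P\in\M_{\delta-1},\ \|P\|\le1\Bigr\}.
\end{equation}
For $n\ge d$, let $p_n$ be the unit vector of $\M_n$ orthogonal to $z\M_{n-1}$, with $p_n(0)>0$. Then $p_n(0)^2$ is the squared norm of the projection of $1$ on $\M_n$, which is $1-(\blam^n)^\top G_{n+1}^{-1}\blam^n$. By the matrix determinant lemma,
\begin{equation}\label{eq:Delta}
p_n(0)^2=\frac{F(n)}{F(n+1)}=:e^{-\Delta_n}.
\end{equation}
The numbers $\Delta_n\ge0$ are non-increasing because the spaces $\M_n$ increase, and $-\log F(n)=\sum_{k\ge n}\Delta_k$. The polynomials $z^kp_{\delta-1-k}$ form an orthonormal basis of $\M_{\delta-1}$. So for $h\ge d$,
\begin{equation}\label{eq:basis}
1-\kappa(\delta)^2=\frac1H\sum_{k=0}^{H-1}\Bigl([z^k]\frac{p_{h+k}(z)}{1-z}\Bigr)^2 .
\end{equation}

\emph{Partitions.} Let $\sch_\mu$ be the Schur polynomial in $\lambda_1,\dots,\lambda_d$ of a partition $\mu$ with at most $d$ parts. By Cauchy--Binet, $\det G_n=\prod_{i<j}(\lambda_i-\lambda_j)^2\sum_{\mu_1+d\le n}\sch_\mu^2$. With Cauchy's identity this gives
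\begin{equation}\label{eq:schur}
F(n)=\Prob(\mu_1+d\le n),\qquad\text{where }\ \Prob(\mu)=\sch_\mu^2\prod_{i,j}(1-\lambda_i\lambda_j).
\end{equation}

\subsection{Theorem \ref{thm:main}(b)}

Pieri's rule says that $\sch_\mu/q(z)=\sum_\nu z^{|\nu|-|\mu|}\sch_\nu$ for $0<z<1/\max_j\lambda_j$, the sum being over $\nu_1\ge\mu_1\ge\nu_2\ge\dots\ge\nu_d\ge\mu_d$. For fixed $\nu$ and $\nu'$, the partitions $\mu$ compatible with both fill the box
\[
\max(\nu_{i+1},\nu'_{i+1})\le\mu_i\le\min(\nu_i,\nu'_i),\qquad i=1,\dots,d .
\]
Let $\mu^*$ be the reflection of $\mu$ in the centre of the box, and put $e(\mu)=|\nu|+|\nu'|-2|\mu|$. Then $e(\mu)+e(\mu^*)=2\max(\nu_1,\nu_1')\ge2\mu_1$. For $1\le z<1/\max_j\lambda_j$ it follows that
\[
\sum_\mu\frac{z^{2\mu_1}\sch_\mu^2}{q(1/z)^2}
=\sum_{\nu,\nu'}\sch_\nu\sch_{\nu'}\sum_\mu z^{2\mu_1-e(\mu)}
\le\sum_{\nu,\nu'}\sch_\nu\sch_{\nu'}\sum_\mu z^{e(\mu^*)}
=\sum_\mu\frac{\sch_\mu^2}{q(z)^2}.
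\]
Thus $\E z^{2(\mu_1+d)}\le B(z)^2$, where $B(z)=\prod_j(z-\lambda_j)/(1-\lambda_jz)$. By \eqref{eq:schur} and Markov's inequality, $\sqrt{1-F(h)}\le B(z)z^{-h}$.

We may assume $x=h-S>0$. Take $z=(1+u)/(1-u)$ with $u^2=x/(V+s_*^2x)$, so that $0<u<1/s_*$. Then $B(z)=\prod_j(1+s_ju)/(1-s_ju)$ and
\[
\log\bigl(B(z)z^{-h}\bigr)=2\int_0^u\Bigl(\sum_j\frac{(s_j^3-s_j)t^2}{1-s_j^2t^2}-x\Bigr)\frac{dt}{1-t^2}.
\]
The bracket is at most $x(t^2/u^2-1)\le0$, so the right side is at most $-\frac43xu$. Now apply \eqref{eq:F}. \qed

\subsection{A common factor of the polynomials in $\M_n$}

For $n<S$, the elements of $\M_n$ share a factor that is small at low frequencies. The next lemma makes this precise. Put $\varrho=H/(H+1)$.

\begin{lemma}\label{lem:slit}
Let $d\le n<S$, $x=S-n$ and $0<a\le\sqrt{2x/V}$. Then $a<1$. There is a positive measure $\gamma$ on the arc $\arc=\{e^{i\omega}:|\sin(\omega/2)|<a\}$, of mass $\Psi\ge xa^2-Va^4/4$, such that
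\[
f(z)=\exp\Bigl(-\frac12\int_\arc\frac{\zeta+z}{\zeta-z}\,d\gamma(\zeta)\Bigr),\qquad|z|<1,
\]
has the following properties.
\begin{enumerate}
\item[(i)] The number $\eta=\Delta_n-\Psi+\artanh a$ is non-negative, and $\|p_n-f\|^2\le4\eta+6\artanh a$.
\item[(ii)] If $a\le1/(8H)$, then for every $P\in\M_n$ there is a bounded analytic $Q$ in the disc with $\|Q\|\le\|P\|$ and $|P|^2\le2|fQ|^2$ on $|z|=\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $s^3-s>2(s-1)$ for $s>1$, we have $x\le S-d<V/2$, so $a<1$. Put $v=a/\sqrt{1-a^2}$. The map
\[
z=\frac{1+v\sinh\xi}{1-v\sinh\xi}
\]
sends the strip $|\operatorname{Im}\xi|<\pi/2$ conformally onto the Riemann sphere minus the complementary arc $\arc^c$. The left half of the strip goes onto the unit disc, and the imaginary segment onto $\arc$. Define $\xi_0,\xi_j>0$ by $v\sinh\xi_0=1$ and $v\sinh\xi_j=1/s_j$. The points $-\xi_0$, $\xi_0$ and $\xi_j$ correspond to $z=0$, $\infty$ and $1/\lambda_j$. We have
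\[
\frac1{\cosh\xi_0}=a,\qquad\frac1{\cosh\xi_j}=am_j,\qquad m_j=\frac{s_j}{\sqrt{1+(s_j^2-1)a^2}}\ge1 .
\]
The inequality $(1+t)^{-1/2}\ge1-t/2$ gives
\begin{equation}\label{eq:m}
\sum_jm_j-n\ \ge\ x-Va^2/2\ \ge\ 0 .
\end{equation}

\emph{The factor.} On the strip define
\[
f=\coth^n\frac{\xi_0-\xi}{2}\ \prod_j\tanh\frac{\xi_j-\xi}{2}.
\]
It has modulus one on both boundary lines, simple zeros at the $\xi_j$, and a pole of order $n$ at $\xi_0$. As a function of $z$ it is continuous and zero-free on the closed disc, and positive at $0$. At $\xi=i\varphi$,
\[
-\log|f|=\sum_j\artanh(m_ja\cos\varphi)-n\artanh(a\cos\varphi)\ge0,
\]
by \eqref{eq:m} and the inequality $\artanh(mt)\ge m\artanh t$ for $m\ge1$. So $f$ has the stated form, with $d\gamma=-\log|f|^2\,d\omega/2\pi$. Evaluating at $z=0$ gives
\[
\Psi=2\sum_j\log\frac{s_j+\sqrt{1+(s_j^2-1)a^2}}{s_j+1}+(n-d)\log(1-a^2),
\qquad
\frac{d\Psi}{d(a^2)}=\frac{\sum_jm_j-n}{1-a^2}.
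\]
Integrating \eqref{eq:m} from $a=0$ yields $\Psi\ge xa^2-Va^4/4$.

\emph{An isometry.} The harmonic measure $\hm$ of the strip seen from $-\xi_0$ has density $1/(2\pi\cosh(t+\xi_0))$ on each line $\xi=t\pm i\pi/2$. On either line, the points $t$ and $-t$ map to the same $e^{i\omega}\in\arc^c$, with $|\tan(\omega/2)|=v\cosh t$. For $t>0$, the sum of their densities and the density of $d\omega/2\pi$ are, respectively,
\[
\frac{v\sqrt{1+v^2}\,\cosh t}{\pi(1+v^2\cosh^2t)}\qquad\text{and}\qquad\frac{v\sinh t}{\pi(1+v^2\cosh^2t)}.
\]
Let
\[
\chi=\Bigl(\frac{\cosh\xi}{(1+\cosh\xi)\sqrt{1+v^2}}\Bigr)^{1/2}.
\]
This function is analytic, bounded and zero-free in the strip, because $\operatorname{Re}\cosh\xi>0$ there. At $z=0$ it equals $e^{-(\artanh a)/2}$. On the boundary $|\chi|^2=|\tanh t|/\sqrt{1+v^2}$. Therefore $|\chi|^2d\hm$ projects to $d\omega/2\pi$ on $\arc^c$. At each point at least half of it comes from the side $t<0$, which borders the disc.

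For $P\in\M_n$ put $Q=P\chi/f$. The zeros of $f$ and the pole of $P$ cancel, so $Q$ is bounded and analytic in the strip, and
\begin{equation}\label{eq:iso}
\int|Q|^2\,d\hm=\int_{\arc^c}|P|^2 .
\end{equation}

\emph{Proof of (i).} Take $P=p_n$. By \eqref{eq:Delta}, $Q$ equals $e^{-\eta/2}$ at $z=0$. The mean value property and \eqref{eq:iso} give
\[
\int|Q-1|^2\,d\hm+\int_\arc|p_n|^2=2(1-e^{-\eta/2}).
\]
So $\eta\ge0$ and the left side is at most $\eta$. In the same way $\int|\chi-1|^2d\hm\le\artanh a$. Hence
\[
\int_{\arc^c}|p_n-f|^2\le2\int|Q-\chi|^2\,d\hm\le4\int|Q-1|^2\,d\hm+4\artanh a .
\]
The arc $\arc$ has measure at most $a$, and $|f|\le1$, so $\int_\arc|p_n-f|^2\le2\int_\arc|p_n|^2+2a$. Adding the two bounds proves (i).

\emph{Proof of (ii).} In the strip, $|Q|^2$ is dominated by the harmonic extension of its boundary values. The average of that extension over any circle $|z|=r<1$ is its value at $z=0$, which is \eqref{eq:iso}. So $\|Q\|\le\|P\|$. On $|z|=\varrho$ we have $v|\sinh\xi|=|1-z|/|1+z|\ge1/(3H)$. If $a\le1/(8H)$, this gives $|\sinh\xi|\ge2$, then $|\cosh\xi|\ge\sqrt3$, and so $|\chi|^{-2}\le2$.
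\end{proof}

\subsection{Theorem \ref{thm:main}(c)}

\emph{The leak.} Let $x=S-\delta$. The claim is trivial if $x<\ell$, and $\kappa(\delta)=1$ by \eqref{eq:dual} if $\delta\le d$. Otherwise apply Lemma~\ref{lem:slit} with $n=\delta$ and $a^2=\min\{x/V,1/(64H^2)\}$. Then
\[
H\Psi\ge\frac34\min\Bigl\{\frac{Hx^2}{V},\frac{x}{64H}\Bigr\}\ge\frac{3x}{256\,\ell}.
\]
Let $z=\varrho e^{i\omega}$ with $|\omega|\le\pi$. For $\zeta\in\arc$ we have $|\zeta-1|\le2a\le|1-z|$, so $|\zeta-z|\le2|1-z|$. Also $1-\varrho^2\ge3/(4H)$ and $|1-z|^2\ge2\omega^2/\pi^2$. The formula for $f$ then gives
\[
\frac{|f(z)|^2}{|1-z|^2}\le\frac1{|1-z|^2}\exp\Bigl(-\frac{3\Psi}{16H|1-z|^2}\Bigr)\le\min\Bigl\{\frac{\pi^2}{2\omega^2},\frac{2H}{\Psi}\Bigr\}.
\]
The integral of the right side is at most $2\sqrt{H/\Psi}$. Write the coefficient in \eqref{eq:dual} as a Cauchy integral over $|z|=\varrho$. Using $\varrho^{-H}\le e$, Lemma~\ref{lem:slit}(ii) and Cauchy--Schwarz, we obtain
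\[
1-\kappa(\delta)^2\le\frac{4e^2}{\sqrt{H\Psi}}\le300\sqrt{\ell/x}.
\]

\emph{The mixing coefficient.} Now let $x=S-h$. If $h<d$ then $F(h)=0$, and \eqref{eq:F} gives the claim. Otherwise apply Lemma~\ref{lem:slit}(i) for each $h\le n<S$, with $a^2=(S-n)/V\le\frac12$. In this range $\artanh a\le\frac54a$. So $\Delta_n\ge\phi(S-n)$, where $\phi(t)=\bigl(\frac34t^2/V-\frac54\sqrt{t/V}\bigr)_+$. Since $\phi$ is non-decreasing,
\[
-\log F(h)\ge\int_0^x\phi(t)\,dt\ge\frac{x^3}{4V}-\frac56\sqrt{\frac{x^3}{V}}\ge\frac{x^3}{8V}-\frac{25}{18}.
\]
The claim follows from \eqref{eq:F}. \qed

\subsection{Sharpness of Lemma \ref{lem:slit}}

To identify $p_n$ from Lemma~\ref{lem:slit}(i), we must show that the slack $\eta$ is small.

\begin{lemma}\label{lem:cubic}
Let $x=S-n$. If $x^3/V\to\infty$ and $xs_*^2/V\to0$, then $-\log F(n)\sim x^3/(3V)$ and $\Delta_n\sim x^2/V$.
\end{lemma}

\begin{proof}
The hypotheses give $x/V\to0$ and $x\to\infty$. Since $S-d\ge V/(2s_*^2)$, eventually $n>d$. For $n\le k<S$, Lemma~\ref{lem:slit}(i) with $a^2=2(S-k)/V$ gives
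\[
\Delta_k\ge\frac{(S-k)^2}{V}-\artanh\sqrt{2x/V}.
\]
Taking $k=n$, and summing over $k$, proves the two lower bounds. We prove the upper bounds in five steps.

\emph{Step 1: Toeplitz determinants.} For a smooth, real, even function $U=\sum U_ke^{ik\omega}$, let $D_m(U)$ be the $m\times m$ Toeplitz determinant with symbol $e^U$. Put
\[
[U]^2=\sum_{k\ge1}kU_k^2,\qquad\mathcal E(U)=mU_0+[U]^2-\log D_m(U).
\]
The identity of \citet{geronimo1979} and \citet{borodin2000}, in the form proved by \citet{basor2000}, states that
\[
e^{-\mathcal E(U)}=\det(I-\Gamma^2),\qquad\Gamma=(b_{i+j+1})_{i,j\ge0}.
\]
Here the $b_k$ are the Fourier coefficients of $e^{-i\Phi}$, and $\Phi(\omega)=m\omega+2\sum_{k\ge1}U_k\sin k\omega$. The matrix $\Gamma$ is a real symmetric contraction, so $\mathcal E\ge0$. Also $\mathcal E(U)\to0$ if $\sum_{k\ge1}kb_k^2\to0$. Note that $\Phi'=m+\half U$, where $\half$ multiplies each Fourier mode by the absolute value of its frequency.

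Now take $U=\log|q|^2$, so that $U_0=0$ and $U_k=-\sum_j\lambda_j^k/k$ for $k\ge1$. Then $D_m(U)$ is the Gram determinant of $q,zq,\dots,z^{m-1}q$, whence $D_{m+1}/D_m=p_{m+d}(0)^{-2}$. By \eqref{eq:schur}, $F(d)=e^{-[U]^2}$. With \eqref{eq:Delta} we recover an identity of \citet{gessel1990}: $-\log F(n)=\mathcal E(U)$ for $m=n-d$. For this $m$, summing the Poisson kernels gives $m+\half U=N-x$, where
\[
N(\omega)=\sum_j\frac{(s_j^3-s_j)\sin^2(\omega/2)}{1+(s_j^2-1)\sin^2(\omega/2)}.
\]

\emph{Step 2: a Lipschitz bound.} For every smooth, real, even $\Xi$,
\begin{equation}\label{eq:lip}
\sqrt{\mathcal E(U)}\le\sqrt{\mathcal E(U-\Xi)}+[\Xi].
\end{equation}
Indeed, Heine's formula writes $D_m(U)$ as the integral of $\exp\sum_{k=1}^mU(\omega_k)$ against a positive measure, so $\log D_m$ is convex. For $0<t<1$, write $U-\Xi=tU+(1-t)\tilde U$ with $\tilde U=U-\Xi/(1-t)$. Convexity and $\mathcal E(\tilde U)\ge0$ give $\mathcal E(U-\Xi)\ge t\,\mathcal E(U)-\frac t{1-t}[\Xi]^2$. Optimizing over $t$ proves \eqref{eq:lip}.

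\emph{Step 3: the choice of $\Xi$.} On the real line let $u_0(t)=-\frac23(1-t^2)_+^{3/2}$. Its Poisson extension to the upper half-plane is $\frac23\operatorname{Im}\bigl((z^2-1)^{3/2}-z^3+\frac32z\bigr)$. Taking the normal derivative gives
\[
\half u_0=2t^2-1-2|t|\sqrt{(t^2-1)_+}\le2t^2-1,\qquad\int_{\mathbb R}u_0\,\half u_0\,dt=\frac\pi6 .
\]
Fix $\eps>0$. Replace $u_0$ by $c^3u_0(t/c)$ with $c>1$ close to $1$, and convolve with a sufficiently narrow even mollifier. This produces a smooth, even, compactly supported $u$ with
\[
\half u\le2t^2-1-\eps'\ \text{ for some }\eps'>0,\qquad\int_{\mathbb R}u\,\half u\,dt\le(1+\eps)\frac\pi6 .
\]
The constants $c_1$, $C$ and $K$ below depend only on $u$.

Put $\theta=\sqrt{8x/V}$. By hypothesis $s_*\theta\to0$ and $x\theta\to\infty$. Let $\Xi(\omega)=x\theta\,u(\omega/\theta)$ on $[-\pi,\pi]$. By Poisson summation,
\[
\half\Xi(\omega)=x\sum_{k\in\mathbb Z}(\half u)\Bigl(\frac{\omega+2\pi k}{\theta}\Bigr).
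\]
The $i$-th derivative of $\half u$ is $O((1+|t|)^{-2-i})$. So the terms with $k\neq0$ contribute $O(x\theta^2)$ to $\half\Xi$ and to its first two derivatives. In particular
\begin{equation}\label{eq:energy}
[\Xi]^2=\frac{x^2\theta^2}{4\pi}\Bigl(\int_{\mathbb R}u\,\half u\,dt+o(1)\Bigr)\le(1+\eps+o(1))\frac{x^3}{3V}.
\end{equation}

\emph{Step 4: $\mathcal E(U-\Xi)\to0$.} The phase $\Phi$ of $U-\Xi$ has derivative $g=N-x-\half\Xi$. We claim that eventually, on $[-\pi,\pi]$,
\begin{equation}\label{eq:g}
g\ge c_1(x+N),\qquad|g^{(i)}|\le\frac{C(x+N)}{(\theta+|\omega|)^i}\quad(i=1,2).
\end{equation}
Because $s_*\theta\to0$, we have $N(\theta t)/x\to2t^2$ uniformly on bounded sets. Choose $K^2=2(2+\sup|\half u|)$. On $|\omega|\le K\theta$, eventually $g\ge\eps'x/2$, while $N\le2K^2x$. On $|\omega|\ge K\theta$, monotonicity of $N$ in $|\omega|$ gives $N\ge K^2x$, hence $g\ge N/2$. This proves the first bound. Termwise differentiation gives $|N^{(i)}|\le13N/|\omega|^i$, and $N\le2x\omega^2/\theta^2$. Together with the decay of the derivatives of $\half u$, this proves the second.

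For $k\ge1$, two integrations by parts and \eqref{eq:g} give
\[
|b_k|\le\int\Bigl(\frac{|g''|}{(g+k)^3}+\frac{3g'^2}{(g+k)^4}\Bigr)\le\frac{C}{\theta(x+k)^2}.
\]
Thus $\sum_{k\ge1}kb_k^2=O((x\theta)^{-2})\to0$, and so $\mathcal E(U-\Xi)\to0$. As $\eps$ was arbitrary, \eqref{eq:lip} and \eqref{eq:energy} yield $-\log F(n)\le(1+o(1))x^3/(3V)$.

\emph{Step 5: the increments.} Let $k=\lceil\eps x\rceil$. Apply the first assertion at $n$ and at $n-k$. Since $\Delta$ is non-increasing,
\[
\Delta_n\le\frac1k\log\frac{F(n)}{F(n-k)}=\Bigl(\frac{(1+\eps)^3-1}{3\eps}+o(1)\Bigr)\frac{x^2}V .
\]
Let $\eps\to0$.
\end{proof}

\subsection{Theorem \ref{thm:profile} (profile)}

Suppose first that $y>0$. Take any sequence of indices $0\le k<H$, and put $n=h+k$ and $x=S-n$. Since $H=o(\sqrt{V/H})$, we have $x\sim y\sqrt{V/H}$. Hence
\[
\frac{x^3}V\sim y^3\sqrt{\frac V{H^3}}\to\infty,\qquad\frac{xs_*^2}V\sim\frac{ys_*^2}{\sqrt{HV}}\to0 .
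\]
So Lemma~\ref{lem:cubic} applies: eventually $h\ge d$, and $H\Delta_n\to y^2$.

Use Lemma~\ref{lem:slit} with $a^2=2x/V$. Then $Ha=O((H^3/V)^{1/4})\to0$, and $x^2/V\le\Psi\le\Delta_n+\artanh a$. It follows that $H\Psi\to y^2$ and $H\eta\to0$. By Lemma~\ref{lem:slit}(i) and Cauchy--Schwarz,
\[
\Bigl|[z^k]\frac{p_n-f}{1-z}\Bigr|\le\sqrt H\,\|p_n-f\|\to0 .
\]
Next compare $f$ with $f_0(z)=\exp\bigl(-\frac\psi2\frac{1+z}{1-z}\bigr)$. For $|z|=\varrho$ and $\zeta\in\arc$,
\[
\Bigl|\frac{\zeta+z}{\zeta-z}-\frac{1+z}{1-z}\Bigr|\le\frac{4a(H+1)}{|1-z|}.
\]
The exponents of $f$ and $f_0$ have non-positive real part, so
\[
|f(z)-f_0(z)|\le\frac{2a(H+1)\Psi+|\Psi-\psi|}{|1-z|}=\frac{o(1/H)}{|1-z|}.
\]
On this circle $\int|1-z|^{-2}=1/(1-\varrho^2)\le H+1$. Cauchy's formula therefore gives $[z^k]\frac{f-f_0}{1-z}\to0$. By the generating function of the Laguerre polynomials, $[z^k]\frac{f_0}{1-z}=e^{-\psi/2}L_k(\psi)$. The sequence of indices was arbitrary, so
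\[
[z^k]\frac{p_{h+k}}{1-z}=e^{-\psi/2}L_k(\psi)+o(1)\qquad\text{uniformly in }k<H .
\]
The expansion $L_k(\psi)=\sum_i\binom ki(-\psi)^i/i!$ shows that $|L_k(\psi)-1|\le e^{y^2}-1$. The terms are thus bounded, and substitution in \eqref{eq:basis} proves the theorem for $y>0$.

The same bound shows that the profile tends to $0$ as $y\downarrow0$, uniformly in $H$. Since $\kappa$ is non-increasing, $\kappa(\delta)\to0$ when $y\le0$.

Finally, let $H\to\infty$. The same expansion gives $L_k(y^2/H)=J_0(2y\sqrt{k/H})+o(1)$ uniformly in $k<H$, and $\int_0^1J_0(2y\sqrt t)^2\,dt=J_0(2y)^2+J_1(2y)^2$. \qed

\end{document}
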